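# The Price of Meritocracy in a Dynamic Model of Intergenerational Mobility Is the Golden Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Heidari and Kleinberg showed that a society allocating scarce opportunities over many generations can raise its total payoff through socioeconomic affirmative action. We determine how large this gain can be in their model, which has two classes and uniformly distributed abilities. For all parameters, discount factors and initial populations, no policy earns more than $\varphi=(1+\sqrt5)/2$ times the payoff of the meritocratic policy, which applies one threshold to everyone. The constant is best possible. Without net downward mobility, the best constant is $4/3$. We also give the exact worst case for each choice of success parameters in which class matters at least as much as ability. In our extremal examples, any policy that keeps a fixed positive ability standard for disadvantaged candidates loses the full factor $\varphi$ in the limit.

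## 1 Introduction

An opportunity such as a college place produces a return today, and it can also change the circumstances in which the recipient's children grow up. A rule that selects the candidates most likely to succeed accounts only for the first effect. Heidari and Kleinberg (2021) built a model containing both. They showed that a planner who cares only about total performance will often hold disadvantaged candidates to a lower threshold.

Their analysis identifies when such a preference is optimal, but leaves open what it is worth. The gain could be negligible, or it could compound without bound as the two policies produce very different populations. We find its exact worst-case value, which we call the *price of meritocracy*.

**The Setting.** In each generation, an $\alpha$ fraction of the population receives an opportunity, or *seat*. A recipient's success probability is $\sigma$ times their ability, plus $\tau$ if they are advantaged. Disadvantaged recipients who succeed become advantaged. A background process, with rates $p_A$ and $p_D$, also moves families between the classes. Its net flow is downward when $p_A>p_D$, a regime that Heidari and Kleinberg explored by simulation.

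**Summary of Results.** The price of meritocracy is $4/3$ when $p_A\le p_D$, and $\varphi\approx1.618$ over the whole model (Theorem 1). Affirmative action can therefore raise the payoff by nearly 62%, and no refinement of the allocation policy can do more. The worst case is approached at
$$\tau=\varphi^{-1},\qquad \sigma=\varphi^{-2},\qquad p_A-p_D=\varphi^{-3}.$$

In these examples almost everyone begins advantaged. The planner can preserve this state by admitting every disadvantaged candidate, which uses a vanishing share of the seats. Under any fixed positive ability standard, the advantaged class instead shrinks to size $O(\alpha)$. It follows that never preferring a less able disadvantaged candidate to a more able advantaged one also has worst-case price exactly $\varphi$ (Theorem 2). Heidari and Kleinberg remark, in their analysis of $p_A\le p_D$, that the optimal policy shows no such preference. That remark does not extend to $p_A>p_D$.

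**Limitations and Interpretations.** The upper bounds hold for every instance of the model. The lower bounds are approached as seats become scarce and society becomes patient, so they are not estimates of typical gains. The constants depend on the uniform ability distribution (Section 6). The payoff counts successes only, and places no value on equality itself.

### Related Work

**Intergenerational Mobility and Meritocracy.** The closest work is Heidari and Kleinberg (2021), whose model we use unchanged. It builds on Loury (1981) and on a question of Durlauf (2008) about efficient admissions across generations. Durlauf (2026) contrasts backward-looking and forward-looking notions of merit. Acharya et al. (2022) study interventions in a model of inherited wealth. Pokharel et al. (2025) study group disparities under a rule that serves high types first, which resembles our priority rule below. We know of no earlier sharp bound on the payoff ratio in the Heidari–Kleinberg model.

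**Worst-Case Ratios.** Our measure is in the spirit of the price of anarchy (Koutsoupias and Papadimitriou, 1999). Jabbari and Wang (2026) bound the cost of a fairness constraint in a different model of repeated selection, whereas we bound the cost of ignoring the future. Our main proof uses the potential method of amortized analysis (Sleator and Tarjan, 1985). The potential is built from an approximate solution of Abel's functional equation, a classical way of measuring time along the orbits of a map.

## 2 The Model and the Main Theorem

### States, Allocations, and Payoffs

Fix $\alpha,\gamma\in(0,1)$ and $\sigma,\tau>0$ with $\sigma+\tau\le1$. Put $\delta=p_A-p_D\in[-1,1]$. The state $x$ is the fraction of the population in the advantaged group $A$; the rest form group $D$. Abilities are uniform on $[0,1]$ in both groups. The state $1$ is absorbing and offers no choice, so we assume $x_0<1$.

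In each generation a policy selects the most able $q$ fraction of $D$, a mass $d=q(1-x)$. The remaining $a=\alpha-d$ seats go to the most able members of $A$. Feasibility means $0\le q\le1$ and $0\le a\le x$. With $\eta(q)=\sigma(q-q^2/2)$, the mass of successes in $D$ and the total payoff are
$$s(x,d)=(1-x)\eta(q)=\sigma\Big(d-\frac{d^2}{2(1-x)}\Big),\qquad r=s(x,d)+x\,\eta(a/x)+\tau a,$$
where the middle term of $r$ is zero at $x=0$. The function $s$ is jointly concave, with
$$\partial_d s=\sigma(1-q),\qquad \partial_x s=-\sigma q^2/2.\tag{1}$$

After promotions the advantaged fraction is $y=x+s(x,d)$. Background mobility then gives the next state
$$x'=g(y),\qquad g(y)=y-\delta y(1-y).$$
The map $g$ is an increasing bijection of $[0,1]$. Let $V^*$ be the optimal value of $\sum_t\gamma^tr_t$.

The *meritocratic policy* applies a common threshold to success probabilities, and so maximizes the current payoff. Write $m(x)$ for that payoff and $V^M$ for the policy's discounted value. Its selection rates satisfy $q\le\alpha\le a/x\le q+\tau/\sigma$.

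**Theorem 1.**

*(a) In every instance, $V^*\le\varphi V^M$. The constant is best possible.*

*(b) For fixed $\tau\ge\sigma$, the supremum of $V^*/V^M$ over $\alpha,\gamma,p_A,p_D,x_0$ is*
$$\frac{(\sigma+\tau)(3-2\sigma)}{\sigma(2-\sigma)+2\tau(1-\sigma)}.$$

*(c) If $p_A\le p_D$, then $V^*\le\frac43V^M$. The constant is best possible.*

### From Payoffs to Seats

The *priority rule* gives group $A$ as many seats as possible, namely $\min\{x,\alpha\}$. It uses the smallest feasible rate, $\underline q(x)=(\alpha-x)^+/(1-x)$. Let $Y(x)$ be its state after promotions, and let $F=g\circ Y$. When $\tau\ge\sigma$, it coincides with the meritocratic policy.

Throughout, $x_t=F^t(x_0)$ is the trajectory of the priority rule. For an arbitrary policy started at $x_0$, we write $z_t$ for the state and $a_t$ for the seats given to $A$. Put
$$b=\sigma(1-\alpha/2),\qquad k=\tau+\sigma/2-b.$$

**Lemma 1 (Basic Comparisons).** *Every allocation has $r\le\alpha b+\tau a$, and $m(x)\ge\alpha b+k^+\min\{x,\alpha\}$. The maps $Y$ and $F$ are increasing, and $z_t\ge x_t$ for all $t$.*

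*Proof.* Concavity gives $(1-x)\eta(q)+x\eta(a/x)\le\eta(\alpha)=\alpha b$, which is the first bound.

Taking $q=\alpha$ earns at least $\alpha b$. The priority rule has $q\le\alpha$, so it earns at least $b$ per seat in $D$ and at least $\tau+\sigma/2$ per seat in $A$. These two allocations give the second bound.

By (1), $Y'\ge1-\sigma$ on $[0,\alpha]$, and $Y(x)=x$ for $x\ge\alpha$. Finally, $z_{t+1}\ge F(z_t)\ge F(x_t)$ by induction. ∎

It therefore suffices to compare numbers of seats, a problem that does not involve $\tau$. Define
$$\rho=\frac{\sigma}{1-\sigma},\qquad \kappa=\frac{1+\rho}{2}=\frac1{2(1-\sigma)},\qquad \delta^*=\frac{\sigma}{2-\sigma},\qquad K=\max\{1+\kappa,\,2\rho\}.$$
Thus $K=1+\kappa$ for $\sigma\le1/2$, and $K=2\rho$ otherwise. We will use
$$K\ge\tfrac32,\qquad K\ge2\kappa,\qquad (1+\delta^*)(1-\sigma/2)=1,\qquad \frac{\delta^*}{1-\delta^*}=\sigma\kappa.$$
Our central inequality is
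$$\sum_{t<T}a_t\le K\sum_{t<T}\min\{x_t,\alpha\}\qquad\text{for all }T.\tag{2}$$
Such inequalities pass to discounted sums, because $\sum_t\gamma^tc_t=(1-\gamma)\sum_{T\ge1}\gamma^{T-1}\sum_{t<T}c_t$.

Lemma 2 gives (2) for $\delta\le0$. For $\delta>0$, Lemma 3 gives it when $x_t$ rises, and Lemma 6 gives it when $x_t$ falls and $\sigma\le2/3$. The remaining case has a direct proof. Section 5 supplies the matching examples.

## 3 Upper Bound for $p_D\ge p_A$

Let $\delta\le0$, so that $g$ is concave and $g(y)\ge y$. For $\mu\in(\alpha,1]$, let $F_\mu$ be the transition map of the rule $a=\min\{\mu x,\alpha\}$. Put
$$W_T(x)=\sum_{t<T}\min\{\mu F_\mu^t(x),\alpha\}.$$

**Lemma 2 (No Gain in Seats).** *The maps $F_\mu$ and $W_T$ are nondecreasing. Every allocation at state $z$ with $a\le\mu z$ satisfies $a+W_{T-1}(z')\le W_T(z)$.*

*Proof.* Put $\hat x=\alpha/\mu$. On $[0,\hat x]$ the map $x+s(x,\alpha-\mu x)$ is concave, and it is increasing by (1). Hence $F_\mu$ is increasing. The function $\min\{F_\mu,\hat x\}$ is concave on $[0,\hat x]$ and constant afterwards, so it is concave and nondecreasing. By composition, so is $W_T$.

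If $z\ge\hat x$, then $W_T(z)=T\alpha$ and the claim is clear. Otherwise put $d_0=\alpha-\mu z>0$, and consider the concave function $\psi(d)=W_{T-1}(g(z+s(z,d)))$. Telescoping gives
$$\psi(d_0)-\psi(0)\le W_{T-1}(F_\mu z)-W_{T-1}(z)\le\alpha-\mu z=d_0.$$
By concavity, $\psi(d)-\psi(d_0)\le d-d_0$ for $d\ge d_0$. This is the claim. ∎

Taking $\mu=1$ proves (2) for $\delta\le0$, even with $1$ in place of $K$.

*Proof of the upper bound in Theorem 1(c).* Take $\mu=\min\{1,\alpha+\tau/\sigma\}$. The meritocratic allocation has $a\le\mu z$. An allocation with $a>\mu z$ therefore has no larger payoff and no larger next state than the meritocratic one. By Lemmas 1 and 2 and induction on $T$, every policy earns at most $T\alpha b+\tau W_T(x_0)$ in $T$ generations.

Since $\mu\le(1+\alpha+\tau/\sigma)/2$, we have $\sigma+\tau-\sigma\mu/2\ge\frac34(b+\tau)$. The allocation $a=\min\{\mu z,\alpha\}$ then shows that
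$$m(z)\ge b(\alpha-a)+a(\sigma+\tau-\sigma\mu/2)\ge\tfrac34\big(\alpha b+\tau\min\{\mu z,\alpha\}\big).$$
The meritocratic state at time $t$ is at least $F_\mu^t(x_0)$. Summing over $t<T$ and discounting completes the proof. ∎

## 4 Upper Bound for $p_D<p_A$

Let $\delta>0$, and define
$$\ell(x)=-\log(1-x),\qquad j(y)=\log(1+\delta y),\qquad e(q)=-\log(1-\eta(q)).$$
Put $J=j(1)$ and $e^*=e(1)=\log(1+\delta^*)$. The function $e$ is increasing and concave, since $e'=\sigma(1-q)/(1-\eta)$ and $e''=-\sigma(1-\sigma+\eta)/(1-\eta)^2$.

Promotions raise $\ell$ by $e(q)$, and background mobility lowers it by $j(y)$. The net fall from state $z$ is
$$v(z,q)=j(y)-e(q)=\log\big(1+\delta z(1-\eta(q))^2-g(\eta(q))\big).\tag{3}$$
On $[0,1]^2$, this function increases strictly in $z$ and is nonincreasing in $q$.

Consequently $v(x,\underline q(x))$ is strictly increasing. It is negative at $0$ and positive at $\alpha$. Its zero $\xi\in(0,\alpha)$ is the only fixed point of $F$ below $1$, and $x_t$ converges monotonically to $\xi$. Writing $q_\xi=\underline q(\xi)$ and $\eta_\xi=\eta(q_\xi)$, we have
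$$\delta\xi(1-\eta_\xi)^2=g(\eta_\xi).\tag{4}$$

### A Growing Advantaged Class

**Lemma 3 (Rising Trajectories).** *If $x_0\le\xi$, then (2) holds.*

*Proof.* Let $y_t$ be the arbitrary policy's state after promotions. We first show that $\delta y_t\le\delta^*$. This is clear if $\delta\le\delta^*$. Otherwise put $\bar y=\delta^*/\delta$. Since $\delta Y(\xi)=\eta_\xi/(1-\eta_\xi)\le\delta^*$, we have $z_0\le\xi\le g(\bar y)$. If $z_t\le g(\bar y)$, then
$$1-y_t\ge(1-\bar y)(1+\delta^*)(1-\sigma/2)=1-\bar y,$$
and so $z_{t+1}\le g(\bar y)$ as well.

Consider the nonnegative gaps $\Delta_t=z_t-x_t$ and $E_t=y_t-Y(x_t)$, with $E_{-1}=0$. We claim that
$$\Delta_t-E_{t-1}\le\sigma\kappa x_t\Delta_t.\tag{5}$$
This is trivial at $t=0$. For $t\ge1$, abbreviate $y=y_{t-1}$ and $Y=Y(x_{t-1})$. Then $\Delta_t=(1+\chi)E_{t-1}$, where $\chi=\delta(y+Y-1)$, so we may assume $\chi>0$. In that case $\delta(1-Y)<\delta y\le\delta^*$, which gives $x_t=g(Y)\ge(1-\delta^*)Y$. Hence $\chi\le\delta yY\le\delta^*Y\le\sigma\kappa x_t$, proving (5).

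Put $q_t=\underline q(x_t)$. Concavity of $s$ and (1) give
$$E_t\le\Delta_t(1-\sigma q_t^2/2)-\sigma(1-q_t)(a_t-x_t).$$
Combining this with (5),
$$\sigma(1-q_t)(a_t-x_t)\le E_{t-1}-E_t+\sigma\Delta_t(\kappa x_t-q_t^2/2).\tag{6}$$

Next, for $x\le1/K$ and $q\in[0,1]$,
$$(1-x)(\kappa x-q^2/2)\le(K-1)x(1-q).\tag{7}$$
To see this, put $\vartheta=(K-1)x/(1-x)\in[0,1]$. As $\vartheta q-q^2/2\le\vartheta^2/2$, it suffices that $\kappa/(K-1+\vartheta)+\vartheta/2\le1$. The left side is convex in $\vartheta$. The two endpoint conditions are $K\ge1+\kappa$ and $K\ge2\kappa$, which hold.

Since $0\le\Delta_t\le1-x_t$, inequalities (6) and (7) give
$$a_t-Kx_t\le\frac{E_{t-1}-E_t}{\sigma(1-q_t)}\qquad\text{as long as }x_t\le\alpha/K.$$
The weights $1/(1-q_t)$ are nonincreasing, $E_t\ge0$, and $E_{-1}=0$. Summation by parts shows that every initial sum of the right side is nonpositive. Once $x_t>\alpha/K$, we have $a_t\le\alpha<Kx_t$ in every generation. ∎

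### A Shrinking Advantaged Class

When $x_0>\xi$, the planner can gain by delaying the decline of group $A$. We measure this delay with a clock.

Let $\alpha_n=g^{-n}(\alpha)$ for $n\ge-1$, so that $\alpha_n\uparrow1$. On $[0,\alpha]$ define $\Lambda(x)=(\ell(x)-\ell(\alpha))/j(\alpha)$. Above $\alpha$, set $\Lambda(\alpha_n)=n$ and interpolate linearly in $\ell$. Put $\omega=\delta(1-\alpha)/4$.

**Lemma 4 (The Clock).** *The function $\Lambda$ is increasing and concave in $\ell$. For $y\in[\alpha,1)$,*
$$1\le\Lambda(y)-\Lambda(g(y))\le1+\omega.$$

*Proof.* The slope on $[\alpha_{n-1},\alpha_n]$ is $1/j(\alpha_n)$, which decreases with $n$. Define $\mathcal G$ by $\mathcal G(\ell(y))=\ell(g(y))$. Its derivative
$$\mathcal G'=2-\frac{1+\delta}{1+\delta y}$$
is increasing and concave in $\ell$, and lies in $[1-4\omega,1]$ for $y\ge\alpha$.

Parametrize $[\alpha_n,\alpha_{n+1}]$, for $n\ge0$, by $p=\Lambda(y)-n$. Write $\mathcal G'=1-4\omega+f(p)$ and $I=\int_0^1f\le4\omega$. Then
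$$\Lambda(y)-\Lambda(g(y))-1=\frac{pI-\int_0^pf}{1-4\omega+I}.$$
This is nonnegative because $f$ increases. As $f$ is concave and nonnegative, $\int_0^pf\ge p^2I$. The expression is therefore at most $4\omega p(1-p)\le\omega$. ∎

The next lemma supplies the coefficients of the potential. Its proof is in Appendix A.

**Lemma 5 (Choice of Coefficients).** *Suppose $\sigma\le2/3$ and $G:=K\xi<\alpha$. Then $\delta>\delta^*$. Define*
$$\lambda_1=\frac{\alpha-G}{v(\alpha,q_\xi)},\qquad \lambda_2=\frac{\alpha-G}{J-e^*},\qquad \lambda=\max\{\lambda_1,\lambda_2\}.$$
*These numbers satisfy:*

*(i) $\max\{\lambda_1j(\alpha),\lambda_2J\}+\omega\lambda_1j(\alpha)\le K(\alpha-\xi)$;*

*(ii) $\lambda\,v(x,\underline q(x))\le K(x-\xi)$ for $x\in[\xi,\alpha]$;*

*(iii) $\lambda\,e'(q_\xi)\le1$.*

**Lemma 6 (Falling Trajectories).** *If $x_0>\xi$ and $\sigma\le2/3$, then (2) holds.*

*Proof.* We have $z_t\ge x_t\ge\xi$, so (2) is immediate if $K\xi\ge\alpha$. Assume $G=K\xi<\alpha$.

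Choose $c,c'\ge0$ with
$$c+c'j(\alpha)=\lambda j(\alpha),\qquad c+c'J=\max\{\lambda_1j(\alpha),\lambda_2J\}.$$
This is possible because, subject to the first equation, $c+c'J$ ranges over $[\lambda j(\alpha),\lambda J]$. If $\lambda_2>\lambda_1$ then $c=0$, so $c\le\lambda_1j(\alpha)$ in all cases.

Let $\Phi=c\Lambda+c'\ell$. It is increasing and concave in $\ell$, with slope $\lambda$ on $[0,\alpha]$. We prove that, for $x,z\in[\xi,1)$ and every feasible allocation at $z$,
$$G+\Phi(x)-\Phi(F(x))\le K\min\{x,\alpha\},\tag{8}$$
$$a+\Phi(z')-\Phi(z)\le G.\tag{9}$$
These imply (2), because
$$\sum_{t<T}a_t\le TG+\Phi(x_0)-\Phi(z_T)\le TG+\Phi(x_0)-\Phi(x_T)\le K\sum_{t<T}\min\{x_t,\alpha\}.$$

*Proof of (8).* For $x\le\alpha$, this is Lemma 5(ii). For $x\ge\alpha$, Lemma 4 bounds the fall in $\Phi$ by $c(1+\omega)+c'J$. By Lemma 5(i), this is at most $K\alpha-G$.

*Proof of (9).* Fix $q$. Regard $a=\alpha-q(1-z)$ and $y=z+(1-z)\eta(q)$ as affine functions of $z$, dropping the constraint $a\ge0$. Let $z_q$ be the least $z\ge\xi$ with $q\ge\underline q(z)$. On $[z_q,1]$ define
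$$\Theta_1(z)=a-\lambda v(z,q),\qquad \Theta_2(z)=a-\Big(\frac c{j(y)}+c'\Big)v(z,q).$$
Both are convex, since $v=j(y)-e(q)$ and $j(y)$ is positive and concave. At $z=1$, both are at most $\alpha-\lambda_2(J-e^*)=G$.

We claim that $\Theta_1(z_q)\le G$. Suppose first that $q<q_\xi$. Then $z_q\in(\xi,\alpha]$, and $a=z_q$ at that point. The convex function $z-\lambda_1v(z,q_\xi)$ equals $\xi$ at $z=\xi$ and $G$ at $z=\alpha$. Hence
$$\Theta_1(z_q)\le z_q-\lambda_1v(z_q,q_\xi)\le G.$$

Suppose instead that $q\ge q_\xi$, so that $z_q=\xi$. Put $\theta=\lambda(e(q)-e(q_\xi))$. By concavity of $e$ and Lemma 5(iii), $\theta\le q-q_\xi$. We also have $e^*-e(q_\xi)\le\sigma(1-q_\xi)^2/(2-\sigma)$ and $e'(q_\xi)\ge\sigma(1-q_\xi)$, so $\theta\le1/(2-\sigma)\le\kappa$. Since $j(y)\ge j(Y(\xi))=e(q_\xi)$,
$$\Theta_1(\xi)\le\xi-(q-q_\xi)(1-\xi)+\theta\le\xi(1+\theta)\le G.$$

By convexity, $\Theta_1\le G$ on all of $[z_q,1]$. If $v\le0$ or $y\le\alpha$, the left side of (9) is at most $\Theta_1(z)$, and we are done.

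The states with $v\ge0$ and $y\ge\alpha$ form an interval $[z^\circ,1]$. At $z_q$ we have $v\le0$ or $y\le\alpha$, so at $z^\circ$ we have $v=0$ or $y=\alpha$. In either case $\Theta_2(z^\circ)=\Theta_1(z^\circ)\le G$. By convexity, $\Theta_2\le G$ on $[z^\circ,1]$. On this interval $z'\le z\le y$, so Lemma 4 and concavity give
$$\Lambda(z)-\Lambda(z')\ge\frac{v(z,q)}{j(y)}\big(\Lambda(y)-\Lambda(z')\big)\ge\frac{v(z,q)}{j(y)}.$$
The left side of (9) is therefore at most $\Theta_2(z)\le G$. ∎

### Completing the Upper Bound

*Proof of the upper bounds in Theorem 1(a) and (b).* Suppose first that (2) holds. Put $\bar u=\frac{1-\gamma}{\alpha}\sum_t\gamma^t\min\{x_t,\alpha\}$. By Lemma 1,
$$\frac{V^*}{V^M}\le\frac{b+\tau\min\{1,K\bar u\}}{b+k^+\bar u}\le\frac{b+\tau}{b+(\tau+\sigma/2-b)/K}=:H(b,\tau).$$
Here we used that the middle expression is largest at $\bar u=1/K$, because $k^+\le\tau$. Since $K\ge3/2$ and $b\le\sigma$, the function $H$ is nondecreasing in $\tau$.

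If $\sigma\le1/2$, then $K\le2$ and $H$ increases in $b$. The ratio is thus at most $H(\sigma,\tau)$, which is the expression in part (b). This is at most
$$H(\sigma,1-\sigma)=\frac{(1+\rho)(3+\rho)}{\rho^2+2\rho+2}=\varphi-\frac{(\rho-1/\varphi)^2}{\varphi(\rho^2+2\rho+2)}\le\varphi.\tag{10}$$

If $\sigma>1/2$, then $K=2\rho$. As $H$ is monotone in $b$, it suffices to check $b=\sigma/2$ and $b=\sigma$ with $\tau=1-\sigma$. The two values are
$$\frac{\rho+2}{\rho+1/\rho}\qquad\text{and}\qquad\frac{\rho+1}{\rho-1/4+1/(2\rho)}.$$
They are at most $\varphi$ because $\rho/\varphi+\varphi/\rho\ge2$ and $\rho/\varphi+\varphi/(2\rho)\ge\sqrt2>1+\varphi/4$.

The only case not covered by Lemmas 2, 3 and 6 is $\delta>0$, $x_0>\xi$, $\sigma>2/3$. Here we claim that $\xi\ge x:=(3\alpha-1)^+/8$. If $x>0$, write $x=p^2$ with $p<1/2$. Using $\sigma\ge2/3$ and $1-\alpha=2(1-4x)/3$,
$$Y(x)-p\ge\frac{1+2x}3-\frac{4(1-4x)^2}{27(1-x)}-p=\frac{(1-2p)(5-17p+7p^2+41p^3)}{27(1-p^2)}\ge0.$$
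The last step uses $\frac52+\frac52+41p^3\ge19p$, from the AM–GM inequality. Thus $F(x)\ge Y(x)^2\ge x$, which proves the claim.

In every generation, meritocracy therefore earns at least $\alpha b+kx$, while any policy earns at most $\alpha(b+\tau)$. The difference $8(\alpha b+kx)-5\alpha(b+\tau)$ decreases in $\tau$, and $\tau<\sigma/2$. At $\tau=\sigma/2$ it equals $\frac{\alpha\sigma}2(8x+1-3\alpha)\ge0$. Hence $V^*/V^M\le8/5<\varphi$. ∎

## 5 Matching Lower Bounds

*Proof of the lower bounds in Theorem 1.* For (c), take $\delta=0$, $\sigma=\tau=1/2$ and $x_0=\alpha$. Meritocracy stays at $x_0$ and earns $3\alpha/4$ per generation. The policy $q=\alpha$ drives the state to $1$, and its payoff tends to $\alpha(1-\alpha/4)$. Let $\gamma\to1$ and then $\alpha\to0$.

For (b), take $p_D=0$, $p_A=\delta^*$ and $x_0=1-\alpha^2$. Since $v(z,1)\le J-e^*=0$, the policy $q=1$ never lowers the state, and so it remains feasible. It has $a\ge\alpha-\alpha^2$ and $a/z\le\alpha$, which gives
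$$(1-\gamma)V^*\ge\alpha(1-\alpha)(b+\tau).\tag{11}$$

As $\tau\ge\sigma$, meritocracy is the priority rule and converges to $\xi$. Equation (4) gives $\delta^*\xi=(1-\delta^*)\sigma(\alpha-\xi)+O(\alpha^2)$, so $\xi/\alpha\to1/(1+\kappa)=1/K$ as $\alpha\to0$. Therefore
$$\lim_{\alpha\to0}\lim_{\gamma\to1}\frac{(1-\gamma)V^M}{\alpha}=\sigma+\frac{\tau-\sigma/2}{K}.$$
With (11), this shows that the ratio approaches $H(\sigma,\tau)$.

For (a), take $\sigma=\varphi^{-2}$ and $\tau=\varphi^{-1}$. Then $\rho=1/\varphi$, and (10) is an equality. ∎

The same instances defeat a much larger class of policies. Let $V^\varepsilon$ be the best value among policies that always have $q\le1-\varepsilon$. These are the policies that never select a member of $D$ with ability below $\varepsilon$.

Let $V^{\mathrm{NR}}$ be the best value among policies with *no ability reversal*, meaning that the ability cutoff for $D$ is never below the one for $A$. This condition is equivalent to $q\le\alpha$, and it still permits a lower success-probability threshold for $D$.

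**Theorem 2.** *Let $\tau=\varphi^{-1}$, $\sigma=\varphi^{-2}$, $\delta=\varphi^{-3}$ and $x_0=1-\alpha^2$. For every fixed $\varepsilon\in(0,1)$,*
$$\lim_{\alpha\to0}\ \liminf_{\gamma\to1}\ \frac{V^*}{V^\varepsilon}=\varphi.$$
*Moreover, the supremum of $V^*/V^{\mathrm{NR}}$ over all instances is $\varphi$.*

*Proof.* Here $\delta=\delta^*$. We claim that, for small $\alpha$, we have $v>0$ on the compact set
$$\{(z,q):5\alpha\le z\le1,\ 0\le q\le1-\varepsilon,\ q(1-z)\le\alpha\}.$$
If $z\ge1-\sqrt\alpha$, then $v\ge v(1-\sqrt\alpha,1-\varepsilon)$, which tends to $e^*-e(1-\varepsilon)>0$. Otherwise $z(1-z)\ge4\alpha$, so
$$g(\eta)\le\eta\le\frac{\sigma\alpha}{1-z}\le\frac{\sigma z}4<\delta z(1-\eta)^2,$$
and (3) gives $v>0$.

Every policy with $q\le1-\varepsilon$ thus brings the state below $5\alpha$, within a number of generations bounded independently of the policy and of $\gamma$. The state then stays below $6\alpha$, since it rises by at most $\alpha$ in one step. From that time on,
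$$z'\le(1-\delta)(z+\sigma d)+49\alpha^2,\qquad r\le\sigma d+\tau a+\sigma z/2.$$
Our parameters satisfy $(1-\sigma/2)\delta=\sigma/2$, $(1-\sigma/2)(1-\delta)=\tau$ and $\sigma(1+\tau)=\tau$. Hence
$$r+(1-\sigma/2)(z'-z)\le\tau(d+a)+49\alpha^2=\alpha/\varphi+49\alpha^2.$$
Summing gives $\limsup_{\gamma\to1}(1-\gamma)V^\varepsilon\le\alpha/\varphi+49\alpha^2$. Together with (11), this proves the lower bound.

For $\alpha\le1-\varepsilon$ we have $V^{\mathrm{NR}}\le V^\varepsilon$, and $V^M\le V^{\mathrm{NR}}$ always holds. Theorem 1(a) now gives both statements. ∎

## 6 Discussion and Future Directions

**Insights and Implications.** Two policies can produce almost opposite societies while their payoffs stay within a factor $\varphi$. In the extremal examples, one policy keeps nearly everyone advantaged and the other leaves only an $O(\alpha)$ fraction advantaged. The payoffs remain comparable because meritocracy starts promoting disadvantaged candidates once too few advantaged ones remain to fill the seats. Payoff alone can therefore greatly understate what is at stake for the distribution of status.

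**Beyond Uniform Abilities.** Suppose ability equals $1$ with probability $\alpha$ and $0$ otherwise. Take $\delta=0$, $x_0=\alpha$ and $\sigma$ slightly below $\tau$. Meritocracy earns $\alpha(\tau+\sigma\alpha)$ forever, while the payoff from selecting everyone of ability $1$ tends to $\alpha(\sigma+\tau)$. The price over all ability distributions is thus at least $2$. We do not know whether it equals $2$. The exact analogue of Theorem 1(b) for $\tau<\sigma$ is also open.

## Appendix A. Proof of Lemma 5

Assume $\delta>0$, $\sigma\le2/3$ and $K\xi<\alpha$. In particular $\rho\le2$. Write
$$u=\frac\xi\alpha<\frac1K,\qquad P=\frac{1-Ku}{1-u}\le1,\qquad S=\frac1{(1-\eta_\xi)^2},\qquad w=\frac{\delta(\alpha-\xi)}S,\qquad R=\frac{\delta\alpha}{w}=\frac S{1-u}.$$
By (3) and (4), $v(x,q_\xi)=\log(1+\delta(x-\xi)/S)$, so $v(\alpha,q_\xi)=\log(1+w)$. Since $\eta_\xi\le\sigma/2$,
$$1\le S\le(1+\delta^*)^2\le\min\{9/4,\,2\kappa\}.$$

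### A.1 Locating the Fixed Point

We show that
$$u\ge\frac{\rho(1-\delta)}{\rho+\delta}\quad\text{if }\delta\le\rho,\qquad\qquad u\ge\frac{\sigma(1-\delta)}{2\delta}\quad\text{if }\delta\ge\rho.\tag{12}$$
Both bounds are trivial at $\delta=1$, so let $\delta<1$.

For the first, put $x=\alpha\rho(1-\delta)/(\rho+\delta)$, $d=\alpha-x$ and $q=\underline q(x)$. Then $(1-\delta)\sigma d=\delta x$ and $Y(x)=x(1-\delta q/2)/(1-\delta)$. Hence
$$\frac{F(x)}x=1-\frac{\delta q}2+\sigma d\,\frac{(1-\delta q/2)^2}{1-\delta}\ge1-\frac{\delta q}2+\sigma d.$$
Also $\sigma d\ge\sigma q(1-x/\alpha)=q\delta\rho/(\rho+\delta)\ge\delta q/2$. Thus $F(x)\ge x$, and so $\xi\ge x$.

The second bound is at most $1/2$, so we may assume $u\le1/2$. Then $(1-\xi)^2\ge1-\alpha$, which gives $(1-q_\xi)^2\le1-\alpha$ and $\eta_\xi\ge\sigma\alpha/2$. Equation (4) gives $\delta\xi\ge(1-\delta)\eta_\xi$, and the bound follows.

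Put $N=(2+\rho)\delta-\rho=(2+\rho)(\delta-\delta^*)$. Using $K\ge1+\kappa$ and $K\sigma\ge\rho$ in (12), we obtain
$$1-Ku\le\frac{\kappa N}{\rho+\delta}\quad\text{if }\delta\le\rho,\qquad\qquad 1-Ku\le\frac N{2\delta}\quad\text{if }\delta\ge\rho.\tag{13}$$
Since $Ku<1$, this proves $\delta>\delta^*$.

### A.2 Proof of (i)

Concavity of the logarithm gives $\lambda_1j(\alpha)\le(\alpha-G)R=\alpha PS$. Put $\bar\alpha=1-\alpha$, and note that $\eta_\xi\le\eta(\alpha)=\sigma(1-\bar\alpha^2)/2$.

*The first term of the maximum.* It suffices to prove
$$\frac{1-Ku}{(1-u)^2}\le\frac{K(3-2\sigma)}4\qquad\text{and}\qquad S(1+\omega)\le\frac4{3-2\sigma}.\tag{14}$$
In the first inequality, the left side is a quadratic in $1/(1-u)$ with maximum $K^2/(4(K-1))$. For $\sigma\le1/2$, this equals the right side. For $\sigma\ge1/2$ we have $K\ge2$, so the left side is at most $1$, while the right side is at least $1$.

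For the second inequality, the bound on $\eta_\xi$ gives
$$\frac{16}S-4(3-2\sigma)\ge4(1-\sigma)^2+8\big(1-(1-\sigma)^2\big)\bar\alpha^2\ge3\bar\alpha.$$
The last step is affine in $(1-\sigma)^2\in[1/9,1]$ and holds at both endpoints. Since $\omega\le\bar\alpha/4$, (14) follows.

*The second term of the maximum.* Put $Z=(1-Ku)e^*/(J-e^*)$, so that $\lambda_2J=\alpha-G+\alpha Z$. It suffices to prove $Z+\omega S\le K-1$.

We have $1/S\ge1-\sigma+\sigma\bar\alpha^2$. This is at least $\bar\alpha$ if $\sigma\le1/2$, and at least $\bar\alpha/\kappa\ge\bar\alpha/\rho$ otherwise. Hence
$$\omega S\le\frac\delta4\max\{1,\rho\}.$$
The function $(2+\delta)\log(1+\delta)/\delta$ is increasing, since it equals $2\operatorname{artanh}(p)/p$ at $p=\delta/(2+\delta)$. Comparing its values at $\delta$ and $\delta^*$ gives
$$\frac{e^*}{J-e^*}\le\frac{\rho(2+\delta)}{2N}.$$

If $\delta\le\rho$, then (13) yields
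$$Z\le\frac{\kappa\rho(2+\delta)}{2(\rho+\delta)}\le\kappa-\frac{\delta(2-\rho)}4.$$
Thus $Z+\omega S\le\kappa$ when $\rho\le1$, and $Z+\omega S\le\rho\le K-1$ when $\rho\ge1$.

If $\delta\ge\rho$, then (13) yields
$$Z+\omega S\le\frac\rho{2\delta}+\frac\rho4+\frac\delta4\le\kappa,$$
by convexity in $\delta\in[\rho,1]$ and a check of the endpoints. This proves (i). It also shows that $Z\le\kappa$ in all cases.

### A.3 Proof of (ii) for $\lambda_1$

For $x\in[\xi,\alpha]$,
$$v(x,\underline q(x))-v(x,q_\xi)=\mathcal G\big(\ell(x)+e(q_\xi)\big)-\mathcal G\big(\ell(Y(x))\big).$$
This equals $e(q_\xi)-e(\underline q(x))$ times a chord slope of the convex function $\mathcal G$. Both ends of the chord increase with $x$, so its slope is nondecreasing. The first factor vanishes at $\xi$. It is convex, because
$$-e(\underline q(x))=\log\Big(1-\frac\sigma2+\frac{\sigma(1-\alpha)^2}{2(1-x)^2}\Big)$$
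is the logarithm of a sum of log-convex functions.

The displayed difference, divided by $x-\xi$, is therefore nondecreasing. Adding the bound $v(x,q_\xi)\le\delta(x-\xi)/S$ gives
$$v(x,\underline q(x))\le\nu\,\frac{x-\xi}{\alpha-\xi},\qquad\text{where }\ \nu=w+\log\frac{1+\delta\alpha}{1+w}\le w+\frac{\delta\alpha-w}{1+w}\le\delta\alpha.\tag{15}$$

We must show that $P\nu/\log(1+w)\le K$. Using $\log(1+w)\ge w/(1+w/2)$ and $w\le1/R\le1$,
$$\frac\nu{\log(1+w)}\le\Big(1+\frac w2\Big)\Big(1+\frac{R-1}{1+w}\Big)=R+\frac w2\Big(1-\frac{R-1}{1+w}\Big)\le R+\frac{(3-R)^+}{4R}.$$
Next,
$$(1+(2-K)u)(1-u)^2-(1-Ku)=u^2\big(2K-3+(2-K)u\big)\ge0.$$
Since $S\le R$ and $S<3$, these give
$$\frac{P\nu}{\log(1+w)}\le S\big(1+(2-K)u\big)+(1-Ku)\frac{3-S}{4S}.$$

For fixed $S$ the right side is affine in $u\in[0,1/K]$. At $u=1/K$ it equals $2S/K\le4\kappa/K\le K$. At $u=0$ it equals $S+3/(4S)-1/4$, which increases with $S\ge1$.

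To bound this last value, write $p=\delta^*$. Then $S\le(1+p)^2$ and
$$K\ge\frac32+\frac p{1-p}\ge\frac32+p+p^2+p^3.$$
It therefore suffices that $(1-p^2)(1+p)^2\le\frac34(2+p)$, or equivalently $\frac54p\le\frac12+2p^3+p^4$. This follows from the AM–GM bound $\frac14+\frac14+2p^3\ge\frac32p$.

### A.4 Proof of (iii) for $\lambda_1$

Put $\zeta=\sigma/\delta$. We first show that $P\zeta\le2/3$.

If $\delta\le\rho$, then (12) gives $u/(1-u)\ge\zeta-\sigma$. Hence
$$P\zeta\le\zeta(1+\kappa\sigma-\kappa\zeta)\le\frac{(1+\kappa\sigma)^2}{4\kappa}=\frac12+\frac{\sigma^2}{8(1-\sigma)}\le\frac23.$$
If $\delta\ge\rho$, then $\zeta\le1-\sigma$, and (12) gives $u\ge(\zeta-\sigma)/2\ge\zeta-\frac12$. Using $K\ge3/2$,
$$P\zeta\le\frac{\zeta(7-6\zeta)}{6-4\zeta}\le\frac23,$$
because $18\zeta^2-29\zeta+12$ has no real root.

Now $\lambda_1\le(\alpha-G)(1/w+1/2)\le PS/\delta+q_\xi/2$. With $\beta=1-q_\xi$, we have $1-\eta_\xi\ge(2+\beta^2)/3$. Therefore
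$$\lambda_1e'(q_\xi)\le\frac{18\beta}{(2+\beta^2)^3}+\frac{\beta(1-\beta)}{2+\beta^2}<\frac56+\frac18<1,$$
where the first fraction is maximized at $\beta^2=2/5$.

### A.5 The Case $\lambda_2>\lambda_1$

We show that this case forces $q_\xi<1/4$. Write $q=q_\xi$ and $L=(1-\xi)/S$.

The condition $\lambda_2\le\lambda_1$ says that $1+w\le(1+\delta)(1-\sigma/2)$. By (3) and $1-\alpha=(1-q)(1-\xi)$, this is equivalent to
$$\frac{\sigma(1-q)}2\le\frac{\delta L}{1+\delta}.$$
Equation (4) gives $\delta/(1+\delta)=\eta_\xi/(1-L)$, so the condition becomes $L(1+q-q^2)\ge1-q$. Moreover, $K\xi<\alpha$ gives $1/(1-\xi)<1+q/(K-1)$. With $h=q-q^2/2$, it thus suffices to prove
$$(1-\sigma h)^2(1+q-q^2)\ge(1-q)\Big(1+\frac q{K-1}\Big)\qquad\text{for }q\in[\tfrac14,1].\tag{16}$$

Replace $(1-\sigma h)^2$ by the smaller quantity $1-2\sigma h+(\sigma-\frac14)h^2$, which is affine in $\sigma$. The function $1/(K-1)$ equals $2(1-\sigma)$ on $[0,\frac12]$ and $(1-\sigma)/(3\sigma-1)$ on $[\frac12,\frac23]$, and it is convex on each interval. So it is enough to check three values of $\sigma$. The left side minus the right side is at least:

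| $\sigma$ | Lower bound |
|---|---|
| $0$ | $q^2-\frac14h^2(1+q-q^2)$ |
| $1/2$ | $\frac1{16}q^2(-4+24q-15q^2+5q^3-q^4)$ |
| $2/3$ | $\frac13q\big((1-2q)^2+2q^2(1-q)\big)$ |

The first entry is nonnegative because $h\le q$, and the third is clearly nonnegative. For the second, the concave function $-4+24q-15q^2$ is positive at $1/4$ and at $1$, and $5q^3\ge q^4$. This proves (16).

Suppose now that $\lambda_2>\lambda_1$, so that $q_\xi<1/4$. From $\alpha=\xi+q_\xi(1-\xi)$ and $\xi<\alpha/K$ we get
$$\alpha<\frac1{4-3/K}\le\frac12.$$
It follows that $\alpha\le1-\sigma$. This is immediate for $\sigma\le1/2$. For $\sigma\in[\frac12,\frac23]$, the bound $K\ge1/(1-\sigma)$ gives $\alpha<1/(1+3\sigma)\le1-\sigma$.

Since $e^*\ge\sigma/2$, $e'\le\sigma$ and $Z\le\kappa$,
$$\lambda_2e'(q_\xi)\le\frac{\alpha Z\sigma}{e^*}\le2\kappa\alpha=\frac{\alpha}{1-\sigma}\le1,$$
which is (iii). Finally, $\nu\le\delta\alpha\le\delta/2\le J$. By (i), $\lambda_2\nu\le\lambda_2J\le K(\alpha-\xi)$, and (15) gives (ii). ∎
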